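# NESTED HAZARD RATE TWISTING: POLYNOMIAL-TIME RARE-EVENT SIMULATION FOR DECOMPOSABLE MONOTONE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the simulation of the probability $\alpha>0$ that a function of $m$ independent random variables, light-tailed or heavy-tailed, exceeds a threshold. Hazard rate twisting of the inputs is logarithmically efficient under a scaling condition, but its relative variance can grow exponentially in $m$. We twist the intermediate quantities of the computation instead, using hazard functions estimated during the run. Suppose that the input quantile functions can be evaluated, and that the function is given as a circuit built from maxima of arbitrary terms and from nondecreasing binary operations on terms that share no input. Our estimator is then unbiased, has relative variance at most one, and uses an expected number of real operations polynomial in the circuit size and in $\ln(1/\alpha)$. No condition on the tails is needed, and the class includes all PERT networks. Given a lower bound $p$ on $\alpha$, the algorithm also applies to any measurable function. Its variance is then at most $2(1+\ln(1/p))$ times the second moment of hazard rate twisting with the best parameter.

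## 1 INTRODUCTION

Many risk measures in finance, insurance and project planning have the form $\alpha(y)=P(h(X)>y)$, where $X$ is a vector of $m$ independent inputs. Huang and Shahabuddin (2004) gave a common treatment of such probabilities for light and heavy tails. Under a scaling condition on $h$ (their Condition 4.4) and a Laplace principle for the rescaled events, they showed that the hazard rate twisting of Juneja and Shahabuddin (2002) is asymptotically logarithmically efficient (ALE). This guarantee concerns $y\to\infty$ with $m$ fixed. The factor that it neglects can be of order $(\ln(1/\alpha))^m$, as we show in Section 5.1.

Later work has widened or sharpened the guarantee. Juneja, Karandikar and Shahabuddin (2007) treat maxima of sums of a few random variables. Deo and Murthy (2021) obtain ALE for asymptotically homogeneous functions of dependent inputs, again in fixed dimension. Li et al. (2026) and Wang, Katsevich and Tong (2026) obtain bounded or vanishing relative error on an event of high probability, the latter with polynomial dependence on the dimension. Both require Gaussian inputs and a smooth boundary with a unique nondegenerate most likely point.

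Guarantees polynomial in the problem size have come mostly from approximate counting. Exact computation for PERT networks is #P-hard (Hagstrom 1988). Approximation schemes exist for sums (Gopalan et al. 2011; Li and Shi 2014) and for longest paths with uniform durations in networks of bounded treewidth (Ando 2017). They also exist for two-terminal reliability in acyclic networks (Amarilli, van Bremen and Meel 2024; Feng and Guo 2024). The closest result to ours is due to Meel and de Colnet (2026), who extend the work of Arenas et al. (2021) to Boolean circuits in decomposable negation normal form. Their scheme yields a polynomial algorithm for our problem when the inputs are discrete and every intermediate quantity takes polynomially many values. We know of no earlier polynomial guarantee for general PERT networks with arbitrary duration distributions.

In this paper we give a nonasymptotic guarantee for real-valued decomposable circuits, defined in Section 2, with arbitrary independent inputs. For a circuit with $s$ nodes, relative root mean square error $\epsilon$ costs
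$$O\big(\epsilon^{-2}s^3\ell^2\ln(9s\ell)\big)$$
expected real operations. Here $\ell=\ln(1+1/p)$ and $p$ is any lower bound on $\alpha$. A bound with $\ell\le 1+m(1+\ln(s/\alpha))$ can always be computed. The constant is absolute, and the estimator is exactly unbiased. The same theorem recovers the ALE conclusion of Huang and Shahabuddin (2004) for their functions, which need not be monotone or decomposable. For those functions we do not claim polynomial dependence on $m$.

Several ingredients are borrowed. From Meel and de Colnet (2026) we take the reuse of dependent samples, the canonical derivation tree of a point, and the idea of bounding a variance by a substitution argument at the nodes where two derivations meet. Assigning each point of a union to one member goes back to Karp, Luby and Madras (1989). Merging and resampling particle populations is the basis of divide-and-conquer sequential Monte Carlo (Lindsten et al. 2017). Equal effort on each logarithmic scale of the tail appears in the schemes for sums cited above, in adaptive splitting (Cérou and Guyader 2007), and in rank-based sketches (Cohen 2015). Our contribution is a resampling rule that handles all levels of a real-valued node at once, and a second moment bound that remains valid when the rule is estimated from the very sample it acts on. Neither pilot simulations nor a discretization of the circuit are needed.

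Section 2 defines the problem and Section 3 gives examples. Section 4 proves two inequalities for tail probabilities. Section 5 presents the algorithm and the main theorem. Section 6 treats general functions, and Section 7 treats dependence through common factors. Section 8 returns to the examples.

## 2 THE PROBLEM

Let $X=(X_1,\ldots,X_m)$ have independent components with arbitrary distribution functions $F_i$. For $J\subseteq\{1,\ldots,m\}$, let $P_J$ be the law of $(X_i)_{i\in J}$. We wish to estimate $\alpha=P(h(X)>y)$, which we assume is positive. All sets and functions are Borel, and $I(\cdot)$ is the indicator function.

**Definition 2.1** *A decomposable circuit is a list of nodes $1,\ldots,s$. Node $v$ has a nonempty set of inputs $J_v$, called its scope, and computes a real function $g_v$ of those inputs. There are three types of node.*

1. *A leaf has $J_v=\{i\}$, and $g_v$ is a nondecreasing or nonincreasing function of $x_i$.*
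2. *A combining node has children $a,b<v$ with $J_a\cap J_b=\emptyset$. It computes $g_v=\psi_v(g_a,g_b)$, where $\psi_v$ is nondecreasing in each argument.*
3. *A maximum node has any two children $a,b<v$ and computes $g_v=\max(g_a,g_b)$.*

*In the last two cases $J_v=J_a\cup J_b$. The circuit computes $g=g_s$, and we require $J_s=\{1,\ldots,m\}$.*

A node may be a child of many nodes, an input may appear in many leaves, and the children of a maximum node may be strongly dependent. We write $P_v$ for $P_{J_v}$. Note that $m\le s$.

For a leaf $v$ on input $i$, let $Q_v(u)=F_i^{-1}(1-u)$ if $g_v$ is nondecreasing, and $Q_v(u)=F_i^{-1}(u)$ otherwise. Then $Q_v$ maps the uniform law on $(0,1)$ to the law of $X_i$, and
$$P\big(g_v(X)>g_v(Q_v(u))\big)\le u\le P\big(g_v(X)\ge g_v(Q_v(u))\big). \tag{1}$$

We charge one unit for an arithmetic operation, a comparison, an exponential, a logarithm, a uniform variate, or an evaluation of a quantile function or node function.

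Some restriction like the disjointness in Definition 2.1 is needed. Without it, a minimum of maxima of terms $\pm X_i$ could encode any Boolean formula in conjunctive normal form. With $X_i$ uniform on $\{-1,1\}$, deciding whether $P(g(X)>0)$ is positive would then be NP-hard.

## 3 EXAMPLES

The first three examples come from Huang and Shahabuddin (2004).

**Example 1** (*Sums*): The function $x_1+\cdots+x_m$ has a circuit with $2m-1$ nodes. The summands may have different laws.

**Example 2** (*Value-at-Risk*): With normal risk factors, the quadratic approximation to a portfolio loss is $\sum_i(\lambda_iZ_i^2+b_iZ_i)$, where the $Z_i$ are independent standard normals. Taking the summands as inputs reduces this to Example 1. With multivariate $t$ risk factors and a delta-hedged portfolio, the approximation is $V\sum_i\lambda_iZ_i^2$ with $V>0$ independent of the $Z_i$ (Glasserman, Heidelberger and Shahabuddin 2002). For $y>0$ it suffices to add a leaf for $V$ and a combining node with $\psi(a,b)=a^+b^+$.

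**Example 3** (*PERT Networks*): Consider an acyclic network with $m$ activities, each on some path from the start to the finish. The time $C_j$ at which vertex $j$ is reached is zero at the start, and otherwise satisfies
$$C_j=\max_{e=(i,j)}\,(C_i+X_e).$$
By acyclicity, $C_i$ does not involve the duration $X_e$ of an activity leaving $i$. Each addition is therefore a combining node, and the completion time has a circuit with at most $3m$ nodes.

**Example 4** (*Ruin with Random Discounting*): Let $X_k$ be the net loss and $V_k>0$ the discount factor in period $k$, all independent. The largest discounted cumulative loss over $n$ periods is $R_1$, where $R_n=X_n^+$ and $R_k=(X_k+V_kR_{k+1})^+$. This is a circuit with $O(n)$ nodes.

## 4 BOUNDS ON THE PROBABILITY

### 4.1 An Exchange Inequality

For a node $v$ and a point $x$, define a set of nodes $T_v(x)$ by descending from $v$. At a combining node follow both children. At a maximum node follow $a$ if $g_a(x)\ge g_b(x)$, and follow $b$ otherwise. Nodes with disjoint scopes have no common descendant, so $T_v(x)$ is a tree. It branches only at combining nodes. Hence two of its nodes have disjoint scopes unless one lies below the other in the tree.

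Call a set $S$ of nodes *separated* if its members have pairwise disjoint scopes, and put $J_S=\bigcup_{u\in S}J_u$. The empty set is separated. Fix $p\in(0,1]$ and define
$$\tau_v(x)=\max\{p,\ P(g_v(X)\ge g_v(x))\},\qquad \tau_S(x)=\prod_{u\in S}\tau_u(x).$$
Let $X'$ be an independent copy of $X$. Let $X^{S,x}$ agree with $x$ on $J_S$ and with $X'$ elsewhere. Define a measure of total mass at most one by
$$\sigma_{v,S,x}(C)=\tau_S(x)\,P\big(X^{S,x}\in C,\ S\subseteq T_v(X^{S,x})\big).$$

**Lemma 4.1** *Let $S$ be separated and let $B$ be an interval of the form $(z,\infty)$ or $[z,\infty)$. For every $v$ and $x$,*
$$\sigma_{v,S,x}(g_v\in B)\le\max\{p,\ P(g_v(X)\in B)\}.$$

*Proof.* If $\tau_u(x)=p$ for some $u\in S$, the left side is at most $p$. So assume that $\tau_u(x)=P(g_u(X)\ge g_u(x))$ for all $u\in S$.

Let $H$ be the set of values $\xi$ of the coordinates outside $J_S$ for which $x^0=(x_{J_S},\xi)$ satisfies $g_v(x^0)\in B$ and $S\subseteq T_v(x^0)$. Fix $\xi\in H$. Let $x^1$ be any point that agrees with $\xi$ outside $J_S$ and has $g_u(x^1)\ge g_u(x)$ for all $u\in S$.

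Delete from $T_v(x^0)$ the nodes strictly below members of $S$. We claim that $g_u(x^1)\ge g_u(x^0)$ at every remaining node $u$. For $u\in S$ this is assumed. A remaining leaf outside $S$ has scope disjoint from $J_S$, so its value is unchanged. The inequality passes upward through combining nodes by monotonicity. At a maximum node $u$ whose followed child is $a$,
$$g_u(x^1)\ge g_a(x^1)\ge g_a(x^0)=g_u(x^0).$$
This proves the claim, and so $g_v(x^1)\in B$.

By independence, the set of all such $x^1$, as $\xi$ ranges over $H$, has probability $\tau_S(x)P_{J_S^c}(H)$. This is the left side of the lemma. ∎

### 4.2 A Computable Lower Bound

For $t>0$, let $\gamma(t)$ be the output of the circuit when each leaf $u$ is assigned the value $\gamma_u=g_u(Q_u(e^{-t}))$.

**Lemma 4.2** *Let $\alpha=P(g(X)>y)>0$. There is a least integer $t\ge1$ with $\gamma(t)>y$, and it satisfies*
$$e^{-mt}\le\alpha,\qquad t\le1+\ln(s/\alpha).$$

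*Proof.* Suppose that $\gamma(t)\le y$. Then $g(X)>y$ requires $g_u(X)>\gamma_u$ for some leaf $u$, so $\alpha\le se^{-t}$ by (1). This gives existence and the second inequality.

Suppose that $\gamma(t)>y$. Descend from the root as in Section 4.1, using the assigned values to choose children. The resulting tree has at most $m$ leaves, on distinct inputs. By (1), with probability at least $e^{-mt}$ all of them satisfy $g_u(X)\ge\gamma_u$. On that event $g(X)\ge\gamma(t)$, by upward induction on the tree. ∎

## 5 FAST SIMULATION

### 5.1 Preliminaries: Twisting the Inputs

Let $\Lambda_i$ be the hazard function $-\ln(1-F_i)$, or an asymptotically equivalent function, and let $M_i(\theta)=Ee^{\theta\Lambda_i(X_i)}$. Hazard rate twisting by $\theta\in(0,1)$ has likelihood ratio and second moment
$$l_\theta(x)=\prod_{i=1}^m M_i(\theta)e^{-\theta\Lambda_i(x_i)},\qquad m_2(\theta)=E\big[I(h(X)>y)\,l_\theta(X)\big].$$
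It is ALE if $m_2\le\alpha^{2-o(1)}$ as $y\to\infty$. The following PERT network, which satisfies the scaling condition of Huang and Shahabuddin (2004), shows how much the $o(1)$ can conceal.

**Proposition 5.1** *Let the $X_i$ be standard exponentials, $\Lambda_i(x)=x$ and $h(x)=\max_ix_i$. For all $y>0$ and $\theta\in(0,1)$,*
$$\frac{m_2(\theta)}{\alpha^2}\ge\frac1{m^2}\Big(\frac{ey}{2m}\Big)^m.$$

*Proof.* Restricting to $X_1>y$ gives $m_2(\theta)\ge(1-\theta^2)^{-m}e^{-(1+\theta)y}$. Also $\alpha\le me^{-y}$. With $u=1-\theta$, the ratio is therefore at least $m^{-2}(2u)^{-m}e^{uy}$. Over $u>0$ this is smallest at $u=m/y$. ∎

The bound is already exponential in $m$ at $y=m$.

### 5.2 The Nested Twisting Algorithm

A *particle* is a point with a positive weight, and a *cloud* is a finite list of particles $(x^j,w_j)$. We associate two measures with a cloud:
$$\mu=\sum_jw_j\delta_{x^j},\qquad \mu^{(2)}=\sum_jw_j^2\delta_{x^j}.$$
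The algorithm builds a cloud $\mu_v$ in $\mathbb R^{J_v}$ for each node, with fresh random numbers at each node.

**Preprocessing:** Choose $p\in(0,1]$ and $N\ge9s$. Put $\ell=\ln(1+1/p)$.

**Sampling:** For $v=1,\ldots,s$:

- If $v$ is a leaf, generate a Poisson process on $(0,1)$ with intensity $N/(p+u)$. Each of its points $u$ gives a particle at $Q_v(u)$ with weight $(p+u)/N$. These particles form $\mu_v$.

- Otherwise, first build a cloud $\nu_v$ of *candidates*.
  - At a combining node, join every particle of $\mu_a$ with every particle of $\mu_b$ and multiply their weights.
  - At a maximum node, complete each particle of $\mu_a$ by drawing its missing coordinates independently from $P_{J_v\setminus J_a}$, and keep it if $g_a\ge g_b$. Complete each particle of $\mu_b$ in the same way, and keep it if $g_a<g_b$. The weights are unchanged.

  Then put
  $$c_v(x)=\frac{p+\nu_v\{x':g_v(x')\ge g_v(x)\}}{N}. \tag{2}$$
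  Independently for each candidate $(x,w)$, place in $\mu_v$ a Poisson number of copies of $(x,c_v(x))$, with mean $w/c_v(x)$.

**Output:** The cloud $\mu=\mu_s$. The estimate of $P(X\in A)$ is $\mu(A)$.

To explain the name, suppose that $\nu_v$ were exactly $P_v$ and that $g_v(X)$ had a continuous hazard function $\Lambda$. The particles would have intensity $N/(p+e^{-\Lambda(g_v)})$ with respect to $P_v$. This is hazard rate twisting of $g_v$ with $\theta=1$, flattened where the tail probability falls below $p$.

**Theorem 5.2** *Let $g$ be computed by a decomposable circuit with $s$ nodes, and let the inputs be independent with arbitrary laws. Let $0<p\le1$ and $N\ge9s$. The following hold for every Borel set $A\subseteq\mathbb R^m$.*

*(a) $E\mu(A)=P(X\in A)$.*

*(b) If $A\subseteq\{g>z\}$, then*
$$\operatorname{Var}\mu(A)\le\frac{9s}{N}\,P(X\in A)\,\max\{p,\ P(g(X)>z)\}.$$

*(c) With no condition on $A$,*
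$$\operatorname{Var}\mu(A)\le\frac{9s}{N}\Big(1+\ln\frac1p\Big)\,E\big[I(X\in A)\,\tau_s(X)\big].$$

*(d) The expected number of particles in $\mu$ is at most $N\ell$. The expected cost of building $\mu$ is $O(sN^2\ell^2\ln(N\ell))$, with an absolute constant.*

**Corollary 5.3** *Suppose that $h$ is given by a decomposable circuit with $s$ nodes, that $0<p\le\alpha$, and that $0<\epsilon\le1$. The average of $\lceil\epsilon^{-2}\rceil$ independent runs with $g=h$ and $N=9s$ is an unbiased estimator of $\alpha$ with variance at most $\epsilon^2\alpha^2$. Its expected cost is $O(\epsilon^{-2}s^3\ell^2\ln(9s\ell))$. If no lower bound is known, one with $\ell\le1+m(1+\ln(s/\alpha))$ can be computed within this cost.*

*Proof.* Apply (a), (b) and (d) with $A=\{h>y\}$. For the last statement take $p=e^{-mt}$ from Lemma 4.2, which costs $O(st)$ to find. ∎

The rest of this section proves Theorem 5.2.

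### 5.3 Bounds for the Second Moment

We write $\mu(f)$ for $\int f\,d\mu$, and $f\mu$ for the measure with density $f$ with respect to $\mu$. The image of a measure $\Delta$ under $z\mapsto(z,z)$ is $\operatorname{diag}\Delta$. Let $\mathcal F_v$ be generated by the random numbers used at nodes $1,\ldots,v$.

The clouds at $v$ depend only on the random numbers used at $v$ and its descendants. Consequently, *they are independent of the joint collection of clouds at all nodes whose scopes are disjoint from $J_v$.*

At a leaf put $\nu_v=K_v=P_v$. At a combining node put $K_v=\mu_a\otimes\mu_b$. At a maximum node put
$$K_v=I(g_a\ge g_b)\,\mu_a\otimes P_{J_v\setminus J_a}+I(g_a<g_b)\,\mu_b\otimes P_{J_v\setminus J_b}.$$
Let $R_v=\nu_v^{(2)}$ at a maximum node, and $R_v=0$ otherwise. Since distinct particles are completed independently,
$$E[\nu_v\mid\mathcal F_{v-1}]=K_v,\qquad E[\nu_v\otimes\nu_v\mid\mathcal F_{v-1}]\le K_v\otimes K_v+E[\operatorname{diag}R_v\mid\mathcal F_{v-1}]. \tag{3}$$
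Let $\mathcal G_v$ be generated by $\mathcal F_{v-1}$ and the candidates at $v$. The first two moments of a Poisson process give
$$E[\mu_v\mid\mathcal G_v]=\nu_v,\qquad E[\mu_v\otimes\mu_v\mid\mathcal G_v]=\nu_v\otimes\nu_v+E[\operatorname{diag}\mu_v^{(2)}\mid\mathcal G_v]. \tag{4}$$
By induction on $v$, we get $E\mu_v=E\nu_v=P_v$. At a combining node this uses the independence of $\mu_a$ and $\mu_b$. Part (a) follows.

The main task is to show that the random weights are small on average, in the sense that
$$E\mu_v^{(2)}\le\frac3N\,\tau_vP_v. \tag{5}$$
We prove this together with a bound on the correlation of clouds. For separated $D$ put
$$\mu_D=\Big(\bigotimes_{v\in D}\mu_v\Big)\otimes P_{J_D^c},\qquad T_D(x)=\bigcup_{v\in D}T_v(x).$$
Write $X^S=X^{S,X}$ and $\beta=6/N$. Since $s\beta\le2/3$ and $e^{2/3}<2$, convexity of the exponential gives
$$(1+\beta)^s-1\le\tfrac32s\beta=9s/N\le1. \tag{6}$$

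**Lemma 5.4** *Suppose that (5) holds at nodes $1,\ldots,n$. For separated $D,D'\subseteq\{1,\ldots,n\}$ and every $f\ge0$ on $\mathbb R^m\times\mathbb R^m$,*
$$E(\mu_D\otimes\mu_{D'})(f)\le\sum_S\beta^{|S|}\,E\Big[f(X,X^S)\,\tau_S(X)\,I\big(S\subseteq T_D(X)\cap T_{D'}(X^S)\big)\Big], \tag{7}$$
*where the sum is over separated sets. If $n<s$, then (7) also holds for $D=D'=\{n+1\}$ with $\nu_{n+1}$ in place of $\mu_{n+1}$.*

*Proof.* First let $v\le n+1$ be a maximum node. Wherever $g_a(x)=g_v(x)$ we have $\tau_a(x)\le\tau_v(x)$, because $g_a\le g_v$ everywhere. The same holds for $b$. Thus (5) at the children gives
$$ER_v\le\frac3N\big[I(g_a\ge g_b)\tau_a+I(g_a<g_b)\tau_b\big]P_v\le\frac3N\,\tau_vP_v. \tag{8}$$
For $v\le n$, it follows that $\Delta_v=R_v+\mu_v^{(2)}$ satisfies $E\Delta_v\le\beta\tau_vP_v$, whatever the type of $v$.

We prove (7) by induction on the largest node $v$ of $D\cup D'$. If both sets are empty, (7) is an equality. Otherwise, the definition of $K_v$ lets us write
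$$E[\mu_D\mid\mathcal F_{v-1}]=\sum_jI_{C_j}\,\mu_{D_j},$$
where the one or two sets $C_j$ partition $\mathbb R^m$. The sets $D_j$ are as follows.

- If $v\notin D$, then $D_1=D$.
- If $v\in D$ is a leaf, it is deleted.
- If $v\in D$ is a combining node, it is replaced by both children.
- If $v\in D$ is a maximum node, it is replaced by $a$ on $\{g_a\ge g_b\}$ and by $b$ on the complement.

Each $D_j$ is a separated subset of $\{1,\ldots,v-1\}$, and $T_{D_j}(x)=T_D(x)\setminus\{v\}$ for $x\in C_j$. Define $C'_k$ and $D'_k$ from $D'$ in the same way.

Condition on $\mathcal F_{v-1}$ and use (3) and (4). The left side of (7) is at most
$$\sum_{j,k}E(\mu_{D_j}\otimes\mu_{D'_k})\big(f\,I_{C_j\times C'_k}\big) \tag{9}$$
plus, only when $v\in D\cap D'$, the term
$$E\int\Delta_v(dz)\,\big(\mu_{D\setminus\{v\}}\otimes\mu_{D'\setminus\{v\}}\big)(f_z). \tag{10}$$
Here $f_z$ is $f$ with the coordinates in $J_v$ of both arguments set equal to $z$.

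By the induction hypothesis, (9) is at most the sum of the terms of (7) with $v\notin S$.

In (10), all nodes of $(D\cup D')\setminus\{v\}$ have scopes disjoint from $J_v$. Their clouds are therefore jointly independent of $\Delta_v$. Apply the induction hypothesis to $f_z$ for each $z$, and then use $E\Delta_v\le\beta\tau_vP_v$. This bounds (10) by
$$\sum_{S'}\beta^{|S'|+1}\int P_v(dz)\,\tau_v(z)\,E\Big[f_z(X,X^{S'})\,\tau_{S'}(X)\,I\big(S'\subseteq T_{D\setminus\{v\}}(X)\cap T_{D'\setminus\{v\}}(X^{S'})\big)\Big].$$
Only sets $S'$ with $J_{S'}\cap J_v=\emptyset$ contribute. For these, neither $\tau_{S'}$ nor the indicator depends on the coordinates in $J_v$. The summand is therefore the term of (7) with $S=S'\cup\{v\}$. Adding the bounds for (9) and (10) proves (7).

For the last assertion, repeat the induction step at $v=n+1$ using (3) alone. Then $R_v$ replaces $\Delta_v$, and (8) supplies the required bound on its mean. ∎

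**Lemma 5.5** *Inequality (5) holds at every node.*

*Proof.* Let $\phi\ge0$ be a function of the inputs in $J_v$. At a leaf, (1) gives
$$E\mu_v^{(2)}(\phi)=\int_0^1\phi(Q_v(u))\,\frac{p+u}{N}\,du\le\frac2N\,P_v(\phi\tau_v).$$

Now let $v$ be any other node, and assume (5) at all earlier nodes. Put $f(x,x')=\phi(x)I(g_v(x')\ge g_v(x))$. The resampling rule gives $E[\mu_v^{(2)}\mid\mathcal G_v]=c_v\nu_v$. Hence, by (2),
$$N\,E\mu_v^{(2)}(\phi)=p\,P_v(\phi)+E(\nu_v\otimes\nu_v)(f).$$
The last assertion of Lemma 5.4 bounds the final term by
$$\sum_S\beta^{|S|}E\Big[\phi(X)\,I(S\subseteq T_v(X))\,\sigma_{v,S,X}\{x':g_v(x')\ge g_v(X)\}\Big].$$
By Lemma 4.1, the last factor is at most $\tau_v(X)$. Since $T_v(X)$ has at most $s$ nodes, the sum is at most $(1+\beta)^sP_v(\phi\tau_v)$, which is at most $2P_v(\phi\tau_v)$ by (6). Finally $p\le\tau_v$, and (5) follows. ∎

*Proof of Theorem 5.2(b).* Apply (7) with $D=D'=\{s\}$ and $f=I_{A\times A}$. The term $S=\emptyset$ equals $P(X\in A)^2$. Therefore $\operatorname{Var}\mu(A)\le\sum_{S\ne\emptyset}\beta^{|S|}W_S$, where
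$$W_S=E\Big[I_A(X)I_A(X^S)\,\tau_S(X)\,I\big(S\subseteq T_s(X)\cap T_s(X^S)\big)\Big].$$
If $A\subseteq\{g>z\}$, Lemma 4.1 gives
$$W_S\le\max\{p,P(g(X)>z)\}\;E\big[I_A(X)I(S\subseteq T_s(X))\big].$$
For every $x$, (6) gives
$$\sum_{S\ne\emptyset}\beta^{|S|}I(S\subseteq T_s(x))\le9s/N. \tag{11}$$
Summing over $S$ proves (b). ∎

*Proof of Theorem 5.2(c).* We have
$$2I_A(x)I_A(x')\le I_A(x)\frac{\tau_s(x)}{\tau_s(x')}+I_A(x')\frac{\tau_s(x')}{\tau_s(x)}.$$
The pair $(X,X^S)$ is exchangeable, and $\tau_S(X)=\tau_S(X^S)$. Hence
$$W_S\le E\Big[I_A(X)\,\tau_s(X)\,I(S\subseteq T_s(X))\int\frac{d\sigma_{s,S,X}}{\tau_s}\Big].$$
For $1<t<1/p$, the set $\{\tau_s<1/t\}$ is empty or has the form $\{g\in B\}$, with $B$ as in Lemma 4.1. In the second case
$$P(g(X)\in B)=\sup_{z\in B}P(g(X)\ge z)\le1/t.$$
So $\sigma_{s,S,x}(\tau_s<1/t)\le1/t$. As $\tau_s\ge p$, it follows that
$$\int\frac{d\sigma_{s,S,x}}{\tau_s}\le1+\int_1^{1/p}\frac{dt}{t}=1+\ln\frac1p.$$
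Now sum over $S$ using (11). ∎

### 5.4 The Cost of a Run

*Proof of Theorem 5.2(d).* Let $n_v$ be the number of particles in $\mu_v$. At a leaf it is Poisson with mean $N\ell$.

At any other node, sort the candidates by decreasing value of $g_v$. Let their weights be $w_1,w_2,\ldots$, with total $M$. Given $\mathcal G_v$, the number $n_v$ is Poisson with mean at most
$$N\sum_j\frac{w_j}{p+w_1+\cdots+w_j}\le N\ln(1+M/p).$$
Since $EM=1$, Jensen's inequality gives $En_v\le N\ell$. Moreover, $\ln(1+M/p)\le\ell+\sqrt M$ and $\ell\ge\ln2$. Thus $En_v^2=O(N^2\ell^2)$.

Put $U=N^2\ell^2$, and let $Z$ be the number of candidates at $v$. At a combining node $Z=n_an_b$, with independent factors. At a maximum node $Z\le n_a+n_b$. In both cases $EZ=O(U)$ and $EZ^2=O(U^2)$. The inequality $\ln(1+Z)\le\ln(1+U)+Z/U$ now shows that sorting has expected cost $O(U\ln U)$. Cumulative sums then give (2), and the Poisson variates cost $O(Z+n_v)$.

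A candidate at a combining node is stored as a value, a weight and two pointers, at constant cost. Completing and evaluating a particle at a maximum node costs $O(s)$, as does writing out a particle of $\mu_v$. These steps have expected cost $O(U+sN\ell)=O(U)$. Summing over the $s$ nodes proves (d). ∎

## 6 GENERAL FUNCTIONS

The set $A$ in Theorem 5.2 need not be defined by the circuit. We may therefore use a circuit as a guide, and evaluate an arbitrary function $h$ only at the final particles.

Take $g(x)=\sum_i\Lambda_i(x_i)$, with the $\Lambda_i$ of Section 5.1. For inputs on the whole line, Huang and Shahabuddin (2004, Section 7) use functions that decrease on $(-\infty,0]$ and increase on $[0,\infty)$. Such a function is the maximum of the two leaves $\Lambda_i(\max(x_i,0))$ and $\Lambda_i(\min(x_i,0))$. In either case $g$ has a circuit with $s\le4m$.

**Corollary 6.1** *Let $h$ be any Borel function and let $0<p\le\alpha$. With this guide and $N=9s$, the estimator $\mu(h>y)$ is unbiased and*
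$$\operatorname{Var}\mu(h>y)\le2\Big(1+\ln\frac1p\Big)\inf_{0<\theta<1}m_2(\theta).$$
*It uses at most $36m\ell$ evaluations of $h$ on average.*

*Proof.* Chernoff's bound gives $P(g(X)\ge g(x))\le l_\theta(x)$, so $\tau_s\le l_\theta+p$. Hence
$$E[I(h(X)>y)\tau_s(X)]\le m_2(\theta)+p\alpha.$$
Since $p\alpha\le\alpha^2\le m_2(\theta)$, the claims follow from Theorem 5.2(a), (c) and (d). ∎

In the setting of Huang and Shahabuddin (2004), $\ln\alpha(y)\sim-I_{opt}\,q(y)$, where $q(y)\to\infty$ is their scale function and $0<I_{opt}<\infty$. The choice $p=e^{-q(y)^2}$ is then valid for large $y$. Both the cost and the factor in Corollary 6.1 are polynomial in $q(y)$. So whenever their estimator is ALE, ours is too, even after its second moment is multiplied by its expected cost.

## 7 INPUTS WITH COMMON FACTORS

A guide also lets us treat a fixed number $k\ge1$ of variables that are shared by all parts of a circuit. By a quantile transformation, we may take these factors to be independent standard exponentials $\xi=(\xi_1,\ldots,\xi_k)$, independent of $X$.

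**Corollary 7.1** *Suppose that $h(x,\xi)$ is nondecreasing in each $\xi_i$. Suppose also that, given $\xi$, a decomposable circuit for $h(\cdot,\xi)$ with at most $s$ nodes can be written down at cost $O(s)$. Let $0<p\le\alpha=P(h(X,\xi)>y)$. Then $\alpha$ has an unbiased estimator with variance at most $(e^k+1)\alpha^2$. For fixed $k$, its expected cost is polynomial in $s$ and $\ell$.*

*Proof.* Put $L=1+\lceil\ln(k/p)\rceil$, and write $\mathbf 1=(1,\ldots,1)$. Define
$$\bar A=\bigcup_{j\in\{1,\ldots,L\}^k}\{\xi\ge j-\mathbf 1,\ h(x,j)>y\}\ \cup\ \bigcup_{i=1}^k\{\xi_i\ge L\}.$$
Taking $j_i=\lfloor\xi_i\rfloor+1$ shows that $\bar A$ contains $\{h>y\}$.

The indicator of $\bar A$ has a decomposable circuit with $O((s+k)L^k)$ nodes. The unions are maxima. Each intersection involves terms with disjoint scopes, so it can be formed by combining nodes.

The first union lies in $\{h(x,\xi+\mathbf 1)>y\}$. The vector $\xi+\mathbf 1$ has the law of $\xi$ conditioned on an event of probability $e^{-k}$. So the first union has probability at most $e^k\alpha$. The second has probability at most $ke^{-L}\le p$. Apply Theorem 5.2 with $g=I_{\bar A}$, $z=0$, and $N$ equal to nine times the number of nodes. ∎

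A suitable $p$ is found as in Lemma 4.2, by evaluating $\gamma(t)$ for the circuit of $h(\cdot,t\mathbf 1)$. If $\gamma(t)>y$, then $\alpha\ge e^{-(m+k)t}$. Otherwise $\alpha\le(s+k)e^{-t}$.

## 8 ILLUSTRATION OF THE ALGORITHM

**Example 3 (Contd.):** For any PERT network with independent durations and any deadline with $\alpha>0$, Corollary 5.3 gives relative error $\epsilon$ at expected cost $O(\epsilon^{-2}m^3\ell^2\ln(27m\ell))$. The durations may mix normal, lognormal, Pareto and discrete laws. The network may be a square grid, which has exponentially many paths and unbounded treewidth. For the network of Proposition 5.1 at $y=m$, we may take $p=e^{-m}$. The cost is then $O(\epsilon^{-2}m^5\ln(2m))$, whereas twisting the inputs has relative second moment at least $(e/2)^m/m^2$ for every $\theta$. Using the leaves $-x_e$ gives the same guarantee for the lower tail of the shortest path in an acyclic network.

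**Example 2 (Contd.):** The two quadratic approximations of Section 3 are covered by Corollary 5.3. For the actual loss, suppose that the risk factors change by
$$\Delta S_i=\sum_{j=1}^kb_{ij}Z_j+X_i,\qquad b_{ij}\ge0,$$
where all the $Z_j$ and $X_i$ are independent with arbitrary laws. Suppose that the loss is $\sum_iL_i(\Delta S_i)$ with each $L_i$ nondecreasing, as for a book of short calls. The loss is nondecreasing in the $Z_j$, and for fixed $Z$ it is a sum of leaves. For fixed $k$, Corollary 7.1 therefore gives bounded relative error for the exact loss probability, at a cost polynomial in the number of risk factors and in $\ln(1/\alpha)$.
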